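# How many missing covariates can a causal measure tolerate? Sharp limits for generalizing the odds ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colnet, Josse, Varoquaux and Scornet showed that the risk difference can be generalized from the shifted effect modifiers alone, and any causal measure from all the shifted prognostic covariates. We ask how far the second requirement can be relaxed. We observe $n$ target patients with a binary control outcome and bounded covariates of arbitrary distribution, each missing independently with a common probability of at most $1/2$. The baseline risk is a known logistic model with bounded, non-degenerate coefficients. The conditional effect is known and homogeneous, and makes the treated risk a continuous function of the baseline risk on $[0,1]$. Let $V$ be the expected sum of the squared coefficients of the missing covariates.

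If this function is affine, no covariate is needed. Otherwise there is a threshold at $V\asymp(\log n)^3$. Well below it, the target risk under treatment can be estimated consistently. Well above it, the recorded covariates are asymptotically worthless in the minimax sense. For a non-null odds ratio, the minimax error has exact order $\min\{1,\sqrt V/(\log n)^{3/2}\}$ when $\log n\le cV$. It can decay more slowly than every power of $n$ even for fixed $V$, if the dimension grows. Without control outcomes, the threshold for deriving the target risk difference from an odds ratio drops to $V\asymp\log n$.

## 1. A covariate can be on the list and still be missing

Suppose that a trial has established the effect of a drug, and that a health agency wants to predict its benefit for the patients of a registry. Colnet et al. [1] determine which covariates are enough for this purpose. For the Risk Difference (RD), those that modify the effect and are shifted between the populations suffice (their Theorem 3). For a general measure, such as the Odds Ratio (OR), their guarantee uses every shifted prognostic covariate (their Theorem 2).

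Registries often contain all the required columns but few complete rows. One may hope that this is harmless when values are missing completely at random, since the covariate distribution remains identified. A proof would strengthen Theorem 2 of [1] considerably: recording most of the covariates of each patient would be enough.

We determine how much of this hope is justified under a logistic baseline. With unit coefficients, the OR tolerates a number of missing covariates per patient that is small compared with $(\log n)^3$, and no more, however many other covariates are recorded. This holds even though the effect is homogeneous and both response surfaces are known.

Section 2 presents the setting and the main messages. Section 3 treats differences and ratios as a benchmark. Section 4 contains the threshold and the sharp rate, and Section 5 measures the value of observing control outcomes. Proofs are in the Appendix. A statement that rests on earlier work carries a citation in its heading.

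## 2. Problem setting and main results

### 2.1 Generalization from an incomplete target sample

Let $Y^{(0)},Y^{(1)}\in\{0,1\}$ be the potential outcomes, and let the covariates $X\in[-1,1]^d$ have target distribution $P$. The baseline risk is $b(x)=\mathbb E[Y^{(0)}\mid X=x]$. As in [1], a causal measure has the form $f(\mathbb E[Y^{(0)}],\mathbb E[Y^{(1)}])$, with $f$ injective in its second argument. Applying $f$ to the conditional risks gives the conditional average treatment effect (CATE) $\tau(x)$.

**Assumption 1 (Transportable and known CATE, adapted from [1]).** The CATE is the same in the source and target populations, and the trial has determined it exactly.

**Assumption 2 (Missing completely at random).** We observe $n\ge2$ independent target patients. Each record contains $Y=Y^{(0)}$, indicators $R_1,\dots,R_d$, and those $X_j$ for which $R_j=1$. The $R_j$ are independent Bernoulli variables with known mean $q\in(0,1)$, independent of $(X,Y)$.

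The sample mean $\bar Y$ estimates $\mathbb E[Y^{(0)}]$. The only remaining ingredient of any causal measure is
$$\psi(P)=\mathbb E_P[Y^{(1)}].$$
We therefore compare measures by the error they allow on $\psi$. No restriction is placed on $P$.

### 2.2 Key messages

#### 2.2.1 An illustrative example

Take a conditional OR of 4 and two populations with average baseline risk $1/3$. In the first, every patient has risk $1/3$, so $\psi=2/3$. In the second, a third of the patients have a risk close to 1 and the others a risk close to 0, so $\psi\approx1/3$. The marginal odds ratios are 4 and about 1. Without covariates, an error of about $1/6$ on $\psi$ is unavoidable.

With complete records, the error is at most $1/(2\sqrt n)$. Now delete 1% of the entries at random. Theorem 1 shows that, for unit logistic coefficients and $d/(\log n)^3\to\infty$, the minimax error returns all the way to $1/6$.

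#### 2.2.2 Contributions

**Contribution 1: One threshold for all curved scales [Section 4.1].** Under a logistic baseline, every homogeneous effect whose treated risk is a continuous, non-affine function of the baseline risk on $[0,1]$ has the same threshold. We also compute the limiting error beyond it.

**Contribution 2: The minimax rate for the OR [Section 4.2].** We give finite-sample upper and lower bounds for each admissible vector of coefficients. They agree up to constant factors when $\log n\le cV$.

**Contribution 3: Control outcomes cube the tolerance [Section 5].** For the OR, observing $Y^{(0)}$ moves the threshold from $\log n$ to $(\log n)^3$, although its conditional distribution is already known.

| CATE | Baseline | Missing values tolerated |
|---|---|---|
| Additive RD | arbitrary | any fraction with $nq\to\infty$ |
| Multiplicative risk ratio, factors in $[0,1]$ | arbitrary | one half at rate $n^{-1/2}$; any fixed fraction at a polynomial rate |
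| Constant OR $\ne1$, with $Y^{(0)}$ | known, logistic | $m\ll(\log n)^3$ |
| Constant OR $\ne1$, without $Y^{(0)}$ | known, logistic | $m\ll\log n$ |

*Table 1. Here $m=(1-q)d$ is the mean number of missing covariates per patient. The last two rows assume Assumption 3 below with all $|\beta_j|=1$. In the last row, the estimand is the target RD.*

### 2.3 Related work: from collapsibility to population recovery

**Generalizing non-collapsible measures.** Huitfeldt et al. [2] and Remiro-Azócar [3] explain why the covariates to adjust for depend on the measure. Kenah [4] relates collapsibility to the straightness of contour lines. Boughdiri et al. [5] go beyond [1]: given target control outcomes, they identify non-collapsible measures under a transportable CATE, and build estimators from complete covariates. Mayer et al. [6] propose identification conditions and imputation methods for generalizing the RD from incomplete covariates. We know of no earlier lower bound separating causal measures by their tolerance to missing values.

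**Estimation with missing covariates.** Berrett [7] derives efficient root-$n$ estimators of means $\mathbb E[a(X)]$ in fixed dimension. Our bounds describe what happens when the number of missing entries grows. Ray Choudhury et al. [8] prove upper and lower bounds for estimating logistic coefficients with missing covariates. Here the coefficients are known, and the difficulty lies in averaging over $P$. The slow rate that we find for fixed $V$ has analogues in Gaussian measurement-error and deconvolution problems [9, 10].

**Population recovery.** The closest mathematical work estimates the probability of a single binary string from corrupted samples [11–14]. We borrow its product-form unbiased statistics, and its combination of two-point bounds with complex analysis. For that problem, Polyanskiy, Suresh and Wu [13] prove that erasures have a dimension-free cost, whereas bit flips cost $\exp\{\Theta(d^{1/3})\}$ samples at fixed accuracy; see also [14]. The exponent $1/3$ comes from analytic functions that are small on a short arc, as in [15]. We show that it also arises under erasures, through the interaction between the outcome and the logistic link. The analytic representation of the data and the extremal functions in the Appendix are specific to this setting.

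## 3. Differences and ratios tolerate many missing values

For these measures, even a CATE that depends on all $d$ covariates can be handled, with no model for the baseline.

**Proposition 1.** Grant Assumptions 1 and 2. Suppose that the conditional RD is $\tau_0+\sum_j\tau_j(x_j)$ and lies in $[-1,1]$ on the whole cube. Then some estimator satisfies $\mathbb E|\hat\psi-\psi|\le 3/(2\sqrt{nq})$, for every $d$, $P$ and compatible baseline.

**Proposition 2 (Based on [11, 13]).** Grant Assumptions 1 and 2. Suppose that the conditional Risk Ratio (RR), or the conditional Survival Ratio (SR), is $\prod_j\tau_j(x_j)$ with $0\le\tau_j\le1$. Then some estimator satisfies, for every $d$, $P$ and baseline,
$$\mathbb E|\hat\psi-\psi|\le n^{-\frac12\min\{1,\;q/(1-q)\}}.$$

Both proofs are in Appendix A.1. The SR in Proposition 2 describes several independent harmful mechanisms of the Russian Roulette type studied in [1].

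## 4. Curved scales tolerate only a polylogarithmic number

We now give the analyst much more information. Write $\ell(s)=1/(1+e^{-s})$, and let $\|\cdot\|$ be the Euclidean norm.

**Assumption 3 (Known logistic baseline and homogeneous effect).** We have $q\ge1/2$ and
$$b(X)=\ell(S),\qquad S=\beta_0+\langle\beta,X\rangle,\qquad \mathbb E[Y^{(1)}\mid X]=\varphi(b(X)),$$
where $\varphi:[0,1]\to[0,1]$ is known and continuous. The coefficients are known and satisfy
$$\max_j|\beta_j|\le1\le\|\beta\|,\qquad|\beta_0|\le\|\beta\|_1/2.$$

When the CATE is constant, the treated risk is a function of the baseline risk, and $\varphi$ is a contour line of the measure. We require this line to span all baseline risks. Examples are:

- a beneficial RR, $\varphi(u)=\theta u$, and a harmful SR, $\varphi(u)=1-\theta(1-u)$, with $0\le\theta\le1$;
- an OR equal to $e^\gamma$, for which $\varphi_\gamma(u)=e^\gamma u/(1-u+e^\gamma u)$;
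- a constant effect on the probit or complementary log-log scale.

For a collapsible measure, $\varphi$ is affine [4]. We study
$$\mathcal R_n(\varphi)=\inf_{\hat\psi}\sup_P\ \mathbb E_P|\hat\psi-\psi(P)|,\qquad V=(1-q)\|\beta\|^2 .$$
If all $|\beta_j|=1$, then $V$ is the mean number of missing covariates per patient. The response surfaces do not depend on $P$, so our lower bounds also hold under the stronger assumption of [1] that conditional outcomes are transportable.

### 4.1 The same threshold for every curved scale

Let $\Delta(\varphi)=\min_{a,a'}\max_{u\in[0,1]}|\varphi(u)-a-a'u|$. For the minimizing pair, the estimator $a+a'\bar Y$ uses no covariate and has error at most $\Delta(\varphi)+|a'|/(2\sqrt n)$. In particular, $\mathcal R_n(\varphi)\le1/(2\sqrt n)$ when $\varphi$ is affine.

**Theorem 1.** Grant Assumptions 1–3. Fix $\varphi$, let $n\to\infty$, and allow $d,q,\beta_0,\beta$ to depend on $n$.

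1. If $V/(\log n)^3\to0$, then $\mathcal R_n(\varphi)\to0$.
2. If $V/(\log n)^3\to\infty$, then $\mathcal R_n(\varphi)\to\Delta(\varphi)$.

The proof is in Appendix A.4. In the second regime, discarding every covariate is asymptotically minimax. The first regime goes well beyond complete-case analysis: with unit coefficients, the expected number of complete records is at most $ne^{-V}$.

For the OR, $\varphi_\gamma(u)-u$ has constant sign, vanishes at 0 and 1, and has maximal absolute value $\tanh(|\gamma|/4)$. Hence
$$\Delta(\varphi_\gamma)=\tfrac12\tanh(|\gamma|/4),$$
which equals $1/6$ when $e^\gamma=4$.

### 4.2 The minimax rate for the odds ratio

For $t\in\mathbb R$ and $r>0$, define
$$N(t)=(1-q)\sum_{j=1}^d\min(\beta_j^2t^2,1),\qquad T(r)=\inf\{t\ge0:N(t)\ge r\},\qquad\Lambda(r)=r\sinh(\pi T(r)),$$
with $\inf\emptyset=\infty$. We have $N(t)\le Vt^2$, with equality for $|t|\le1$. Therefore
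$$T(r)\ge\sqrt{r/V},\quad\text{with equality if }r\le V.\tag{1}$$

**Theorem 2.** Grant Assumptions 1–3 with $\varphi=\varphi_\gamma$, where $\gamma\ne0$ and $|\beta_0+\gamma|\le\|\beta\|_1/2$. There are constants $c,C>0$, depending only on $\gamma$, such that
$$\frac{c}{1+\Lambda(C\log n)}\ \le\ \mathcal R_n(\varphi_\gamma)\ \le\ \frac{C}{1+\Lambda(\frac1{16}\log n)}+Cn^{-1/32}.$$

**Corollary 1.** Under the assumptions of Theorem 2, the following hold with constants depending only on $\gamma$.

1. If $\log n\le cV$, then
$$\mathcal R_n(\varphi_\gamma)\asymp\min\Big\{1,\frac{\sqrt V}{(\log n)^{3/2}}\Big\}.$$
2. If $V$ is fixed, all $|\beta_j|$ are equal, and $(1-q)d\ge C\log n$, then for all sufficiently large $n$,
$$\log\frac1{\mathcal R_n(\varphi_\gamma)}\asymp\sqrt{\frac{\log n}{V}}.$$

The proofs are in Appendix A.5. By the first part, an accuracy $\varepsilon\in[C/V,c]$ requires $\exp\{\Theta(V^{1/3}\varepsilon^{-2/3})\}$ patients. The second part shows that large coefficients are not needed for slow convergence. Many weak prognostic covariates already exclude every polynomial rate.

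The lower bound transfers to the marginal log odds ratio $\vartheta$. We have $\psi=\varphi_\vartheta(\mathbb E[Y])$, and $|\vartheta|\le|\gamma|$ by Jensen's inequality. On this range, $\varphi_\vartheta(u)$ is $1/4$-Lipschitz in $\vartheta$ and $e^{|\gamma|}$-Lipschitz in $u$. Clipping any estimator $\hat\vartheta$ to this range and using $\varphi_{\hat\vartheta}(\bar Y)$ shows that its worst-case error is at least $4\mathcal R_n(\varphi_\gamma)-2e^{|\gamma|}/\sqrt n$.

**Intuition.** The following explanation is informal. Incomplete records reveal $\mathbb E[Ye^{itS}]$ and $\mathbb E[(1-Y)e^{itS}]$ only for $|t|\lesssim T=\sqrt{\log n/V}$, but with polynomial precision in $n$. Under a logistic baseline, these are the two boundary values of one analytic function on a strip. Boundary segments of length $T\le1$ have harmonic measure of order $T$, so the precision inside the strip is about $\exp(-cT\log n)$. This tends to zero when $V\ll(\log n)^3$.

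## 5. What are the control outcomes worth?

The conditional-outcome strategy of [1] uses only the target covariates. As $b$ is known, $Y^{(0)}$ might seem redundant. Let $\mathcal R_n^X$ be the minimax absolute error for the target risk difference $\mathbb E_P[Y^{(1)}-Y^{(0)}]$ when $Y$ is removed from the records.

**Theorem 3.** Grant Assumptions 1–3 with $\varphi=\varphi_\gamma$ for a fixed $\gamma\ne0$, and let $n\to\infty$ as in Theorem 1.

1. If $V/\log n\to0$, then $\mathcal R^X_n\to0$.
2. If $V/\log n\to\infty$, then $\mathcal R^X_n\to\frac12\tanh(|\gamma|/4)$.

The proof is in Appendix A.6. When $\log n\ll V\ll(\log n)^3$, the incomplete covariates alone do asymptotically no better than a constant guess. Combined with the outcomes, they give the uniformly consistent estimator $\hat\psi-\bar Y$.

## 6. Conclusion

The list of covariates needed for identification tells only part of the story. An additive RD or a multiplicative RR can be generalized from records that are each far from complete. A homogeneous OR with a logistic baseline requires almost all of the prognostic information to be recorded on the same patient. Theorems 1–3 quantify how far Theorem 2 of [1] can be relaxed in this direction.

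These results are minimax over covariate distributions. The least favorable populations have continuous, dependent covariates, and a correct model for their dependence may allow faster rates. We have not treated other baseline links, or curved contour lines that cover only part of $[0,1]$. The estimator behind our upper bounds is not designed for efficient computation. Finally, the scale on which an effect actually transports remains a subject-matter question.

## Appendix A. Proofs

Throughout, $L=\log n$, $\ell_1=\ell$ and $\ell_0=1-\ell$. Fourier transforms are $\hat g(t)=\int g(s)e^{its}ds$, and $\|u\|_*^2=\|u\|_2^2+\|u'\|_2^2$. Let $\Sigma=\{z:|\operatorname{Im}z|\le1/2\}$. For a function $D$ on $\Sigma$, write
$$D_1(t)=D(t-i/2),\qquad D_0(t)=D(t+i/2).$$
We use the identities
$$\operatorname{sech}(s/2)=\int e^{its}\operatorname{sech}(\pi t)\,dt,\qquad \ell(s+\gamma)-\ell(s)=\frac{\sinh(\gamma/2)\operatorname{sech}((s+\gamma)/2)}{2\cosh(s/2)}.\tag{2}$$
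We also use Carlson's inequality,
$$\|g\|_1^2\le\|\hat g\|_2\,\|\hat g'\|_2.\tag{3}$$
It follows from Cauchy–Schwarz with weight $a^2+s^2$, optimization in $a$, and Plancherel's identity.

### A.1 Proofs of Propositions 1 and 2

*Proposition 1.* The oscillations of the $\tau_j$ sum to at most 2. After moving constants into $\tau_0$, we may assume $\sum_j\sup|\tau_j|\le1$. Given $(X,Y)$, the statistic $Y+\tau_0+\sum_jR_j\tau_j(X_j)/q$ has mean $Y+\tau(X)\in[-1,2]$ and variance at most $(1-q)/q$. It is thus unbiased for $\psi$, with variance at most $9/4+(1-q)/q\le9/(4q)$. Average it over the sample. ∎

*Proposition 2.* We use the following result [13, Theorem 1 and Remark 10]. Take $n$ independent draws of a random binary string of any length, and retain each bit independently with probability $q$. Then the probability of the zero string can be estimated with mean squared error at most $n^{-\min\{1,q/(1-q)\}}$.

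For the RR, let $B_j$, $1\le j\le d$, be conditionally independent Bernoulli variables with means $1-\tau_j(X_j)$. Each can be simulated when $X_j$ is observed. Add $B_0=1-Y$, and erase it with probability $1-q$. The probability of the zero string is $\mathbb E[Y\tau(X)]=\psi$. For the SR, exchange the outcome labels. ∎

### A.2 An estimator of the distribution of the score

The statistic
$$U(t)=e^{it\beta_0}\prod_j\Big(1+\frac{R_j}{q}\big(e^{it\beta_jX_j}-1\big)\Big)$$
is observable. It satisfies $\mathbb E[U(t)\mid X,Y]=e^{itS}$ and, as $q\ge1/2$,
$$\mathbb E\big[|U(t)|^2\mid X,Y\big]=\prod_j\Big(1+\frac{1-q}q\big|e^{it\beta_jX_j}-1\big|^2\Big)\le e^{8N(t)}.\tag{4}$$

For a probability measure $\mu$ on $\mathbb R$, let
$$H^\mu(z)=\int\frac{e^{izs}}{2\cosh(s/2)}\,d\mu(s).$$
This function is continuous and bounded by 1 on $\Sigma$, and holomorphic in its interior. If $\nu$ is the distribution of $S$, then $H^\nu_y(t)=\mathbb E[\mathbf 1_{Y=y}e^{itS}]$.

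Let $\bar H_y(t)$ be the sample mean of $\mathbf 1_{Y=y}U(t)$, and set
$$T=\min\Big\{T(L/16),\frac L{32\pi}\Big\},\qquad\lambda=\frac{L\sinh(\pi T)}{32},\qquad J(\mu)=\frac1{4T}\sum_{y=0}^1\int_{-T}^T|H^\mu_y-\bar H_y| .$$
Enumerate the finitely supported distributions with rational atoms and weights. They are weakly dense, and $J$ is weakly continuous. Let $\hat\nu$ be the first one with $J(\hat\nu)\le\inf J+n^{-1/4}$.

**Lemma 1.** Let $D=(H^{\hat\nu}-H^\nu)/2$. With probability at least $1-2n^{-1/8}$, for all real $t$,
$$|D(t)|\le n^{-1/32}+\exp\{-\lambda\operatorname{sech}(\pi t)\}.$$

*Proof.* For $|t|\le T$, the bound in (4) is at most $\sqrt n$. Hence $\mathbb E J(\nu)\le n^{-1/4}$. By the triangle inequality,
$$\zeta:=\frac1{4T}\sum_y\int_{-T}^T|D_y|\le J(\nu)+\tfrac12n^{-1/4}.$$
By Markov's inequality, $\zeta\le n^{-1/8}$ with the stated probability. We work on this event.

The Poisson inequality for bounded holomorphic functions on a strip gives
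$$\log|D(t)|\le\frac12\sum_y\int\operatorname{sech}(\pi(t-u))\log|D_y(u)|\,du .$$
Since $|D|\le1$, we may restrict the integrals to $[-T,T]$. The restricted kernel has total mass
$$p(t)=\frac2\pi\arctan\frac{\sinh\pi T}{\cosh\pi t}\ge\frac12\min\{1,\sinh(\pi T)\operatorname{sech}(\pi t)\}.$$
It varies by a factor of at most $e^{2\pi T}\le n^{1/16}$ over $[-T,T]$. Jensen's inequality now yields
$$\log|D(t)|\le p(t)\log(e^{2\pi T}\zeta)\le-Lp(t)/16 .\qquad∎$$

Given $\varphi$, put $g(s)=\varphi(\ell(s))-\varphi(0)-(\varphi(1)-\varphi(0))\ell(s)$. This function is continuous, vanishes at infinity, and satisfies $|g|\le1$. Our estimator is
$$\hat\psi=\varphi(0)+(\varphi(1)-\varphi(0))\bar Y+\int g\,d\hat\nu .\tag{5}$$
If a function $G$ satisfies $2\cosh(s/2)G(s)=\int\kappa(t)e^{its}dt$ with $\kappa$ integrable, Fubini's theorem gives
$$\Big|\int G\,d(\hat\nu-\nu)\Big|\le2\int|\kappa|\,|D| .\tag{6}$$

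### A.3 Constructing populations that look alike

**A reference population.** Fix $s_*$ with $|\beta_0-s_*|\le\|\beta\|_1/2$, and choose $x_*\in[-1/2,1/2]^d$ with score $s_*$. Let $Q$ be the distribution of $x_*+\xi$, where the $\xi_j$ are independent with the symmetric triangular density on $[-1/2,1/2]$. Their variance is $1/24$, and their characteristic function satisfies
$$0\le\chi(t)=\Big(\frac{\sin(t/4)}{t/4}\Big)^2\le1-\frac{\min(t^2,1)}{50}.$$

Under $Q$, we have $S=s_*+W$ with $W=\langle\beta,\xi\rangle$. The variable $W$ has an even log-concave density $\rho$. Its characteristic function $\chi_\beta(t)=\prod_j\chi(\beta_jt)$ is nonnegative and at least $1-t^2\|\beta\|^2/48$. A log-concave density on $\mathbb R$ is bounded by the inverse of its standard deviation [16, Lemma 5.5]. Consequently,
$$\frac1{4\|\beta\|}\le\frac1{2\pi}\int_{|u|\le1/\|\beta\|}\chi_\beta(u)\,du\le\rho(0)\le\frac5{\|\beta\|}.\tag{7}$$

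Moreover, for each fixed $s$,
$$\rho(s)/\rho(0)\to1\quad\text{as }\|\beta\|\to\infty.\tag{8}$$
Indeed, suppose $s>0$ and $a=\rho(s)/\rho(0)<1$. Log-concavity gives $\rho(u)\le\rho(0)a^{u/s}$ for $u\ge s$. Thus $1\le2\rho(0)s\{1+1/\log(1/a)\}$, while $\rho(0)\to0$.

In the rest of this subsection, expectations are under $Q$. Let $\mathcal O$ denote the indicators $R$ together with the recorded covariates of one patient.

**Lemma 2 (Erasures hide high frequencies).** For an absolute constant $C$ and every bounded, continuous, integrable $g$ with $\|\hat g\|_*<\infty$,
$$\mathbb E\big|\mathbb E[g(S)\mid\mathcal O]\big|\le C\rho(0)(1+V)^{1/4}\|\hat g\|_*^{1/2}\Big(\int|\hat g(t)|^2e^{-N(t)/100}dt\Big)^{1/4}.$$

*Proof.* Order the coordinates by decreasing $|\beta_j|$. Let $A$ and $B$ be the sets of odd and even indices. Then
$$\|\beta_A\|^2\ge\|\beta\|^2/2,\qquad(1-q)\sum_{j\in B}\min(\beta_j^2t^2,1)\ge\frac{N(t)-1}2 .$$
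Let $I$ be the set of missing indices in $B$. Write $W_I=\sum_{j\in I}\beta_j\xi_j$, and similarly for other index sets.

Revealing $X_A$ can only increase the left-hand side, by Jensen's inequality. The conditional expectation then becomes $g_I(s_*+W_A+W_{B\setminus I})$, where $g_I(s)=\mathbb E_\xi\, g(s+W_I)$. The variable $W_A$ is independent of $(R,\xi_B)$, and its density is at most $\sqrt{48}/\|\beta\|\le28\rho(0)$. So the left-hand side is at most $28\rho(0)\,\mathbb E\|g_I\|_1$.

Now $\hat g_I=\hat g\chi_I$, with $\chi_I(t)=\prod_{j\in I}\chi(\beta_jt)$, and
$$\mathbb E\,\chi_I(t)^2\le\prod_{j\in B}\{q+(1-q)\chi(\beta_jt)\}\le e^{-(N(t)-1)/100}.$$
Also $|\chi_I'|\le\mathbb E_\xi|W_I|\le\|\beta_I\|$ and $\mathbb E\|\beta_I\|^2\le V$. Hence $\mathbb E\|\hat g_I'\|_2^2\le2(1+V)\|\hat g\|_*^2$. By (3) and Hölder's inequality,
$$\mathbb E\|g_I\|_1\le(\mathbb E\|\hat g_I\|_2^2)^{1/4}(\mathbb E\|\hat g_I'\|_2^2)^{1/4},$$
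which proves the claim. ∎

**Lemma 3 (Le Cam's two-point method).** Let $\delta$ be real and integrable, with $\int\delta=0$ and $\|\delta\|_1\le Z$. Set
$$k=\frac{2\delta(S)}{Z\rho(0)},\qquad\eta=\sum_y\mathbb E\big|\mathbb E[k\,\ell_y(S)\mid\mathcal O]\big| .$$
If $|G|\le1$ and $n\eta\le1$, the minimax absolute error for $\mathbb E_P[G(S)]$ is at least
$$\tfrac12\big(|\mathbb E[kG(S)]|-\eta\big)(1-n\eta).$$
When $Y$ is not recorded, the same holds with $\eta=\mathbb E|\mathbb E[k\mid\mathcal O]|$.

*Proof.* The positive and negative parts of $\delta$ each have integral at most $Z/2$, and $\rho\le\rho(0)$. So $\mathbb E k_\pm\le1$. Let $P_\pm$ have density $k_\pm+1-\mathbb Ek_\pm$ with respect to $Q$.

The two densities differ by $k-\mathbb Ek$, and $|\mathbb Ek|\le\eta$. The estimands therefore differ by at least $|\mathbb E[kG(S)]|-\eta$. The total variation distance between the distributions of one record is at most $(\eta+|\mathbb Ek|)/2\le\eta$. For $n$ records it is at most $n\eta$.

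The average error of any estimator under $P_+$ and $P_-$ is at least half the separation times one minus this distance. The argument without $Y$ is identical. ∎

**From an analytic function to a perturbation.** Let $D$ be continuous on $\Sigma$ and holomorphic in its interior. Assume that $D(z)=O(|z|^{-2})$, that $D(-t)=\overline{D(t)}$ for real $t$, and that $\|D_y\|_*<\infty$ for $y=0,1$. Define the real function
$$\delta(s)=2\cosh(s/2)\cdot\frac1{2\pi}\int D(t)e^{-its}dt .\tag{9}$$
Shifting the contour to each boundary line shows that $\delta\ell_y$ is the inverse Fourier transform of $D_y$. Together with (3), this gives
$$\widehat{\delta\ell_y}=D_y,\qquad\|\delta\|_1\le\|D_0\|_*+\|D_1\|_*,\qquad\int\delta=D_0(0)+D_1(0).\tag{10}$$

**A multiplier that removes the visible frequencies.** Fix $r>0$ with $T(r)<\infty$, write $\Lambda=\Lambda(r)$, and define
$$w(z)=\frac{\cosh\pi z}{\Lambda},\qquad M(w)=\Big(\frac w{1+w}\Big)^2\exp\Big(-\frac1{w+1/r}\Big).$$
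We have $\operatorname{Re}w\ge0$ on $\Sigma$. On its boundary, $w(t\pm i/2)=\pm iv$, where $v=v(t)=\sinh(\pi t)/\Lambda$.

**Lemma 4.** For $\operatorname{Re}w\ge0$ and real $v\ne0$,
$$|M(w)|\le\frac{|w|^2}{|1+w|^2}\le1,\qquad|M'(w)|\le\frac3{|1+w|^2},\qquad|1-M(iv)|\le\frac3{|v|}.$$
Furthermore, for every real $t$, with $v=v(t)$,
$$|M(\pm iv)|^2e^{-N(t)/100}\le e^{-r/100}\frac{v^4}{(1+v^2)^2}.\tag{11}$$

*Proof.* The exponential factor has modulus at most 1, which gives the first bound. Differentiating gives
$$|M'(w)|\le\frac{|w|^2}{|w+1/r|^2|1+w|^2}+\frac{2|w|}{|1+w|^3}\le\frac3{|1+w|^2}.$$
Since $M\to1$ at infinity, integrating along the imaginary axis gives the third bound.

If $|t|\le T(r)$, then $|v|\le1/r$, so $\operatorname{Re}\{1/(1/r\pm iv)\}\ge r/2$. The exponential factor then has modulus at most $e^{-r/2}$. If $|t|\ge T(r)$, then $N(t)\ge r$. In both cases (11) follows. ∎

### A.4 Proof of Theorem 1

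**Part 1.** Use the estimator (5). By (1),
$$\lambda\ge\frac{\pi L}{32}\min\Big\{\sqrt{\frac L{16V}},\frac L{32\pi}\Big\}\to\infty .$$
Fix $\varepsilon>0$ and a smooth compactly supported $G$ with $\sup|g-G|\le\varepsilon$. By (6), Lemma 1 and dominated convergence, $\mathbb E|\int G\,d(\hat\nu-\nu)|\to0$ uniformly in $P$. Thus $\limsup\mathcal R_n(\varphi)\le2\varepsilon$.

**Part 2.** The upper bound was given in Section 4.1. For the lower bound, take $s_*=0$ and fix $\varepsilon>0$.

*Step 1: a perturbation that preserves the mean baseline risk.* There is a real $\delta^\circ\in C_c^\infty(\mathbb R)$ such that
$$\|\delta^\circ\|_1\le1,\qquad\int\delta^\circ\ell_0=\int\delta^\circ\ell_1=0,\qquad\int\delta^\circ\,\varphi(\ell)\ge\Delta(\varphi)-\varepsilon .$$
To see this, let $\Delta'$ be the supremum of the last integral under the other constraints. By the Hahn–Banach theorem, some $G$ with $\|G\|_\infty\le\Delta'$ represents this functional on the test functions orthogonal to $\ell_0$ and $\ell_1$. Then $\varphi(\ell)-G$ is almost everywhere a linear combination of $\ell_0$ and $\ell_1$. By continuity, $\Delta(\varphi)\le\Delta'$.

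*Step 2: hiding it.* As $V/L^3\to\infty$, we can choose $r$ with $\log(nV)=o(r)$ and $r=o(V^{1/3})$. By (1), $\Lambda=\Lambda(r)\to0$. Put
$$D^\circ(z)=\int\frac{\delta^\circ(s)e^{izs}}{2\cosh(s/2)}ds,\qquad D(z)=D^\circ(z)M(w(z)).$$
The function $D^\circ$ is entire and rapidly decreasing on $\Sigma$, as is its derivative, and $D^\circ_y(0)=0$. Let $\delta$ be associated with $D$ by (9). By (10), $\int\delta=0$.

We claim that $\|D_y-D_y^\circ\|_*\to0$. For $t\ne0$ we have $|v(t)|\to\infty$. By Lemma 4 and dominated convergence, $D_y^\circ(M-1)$ and $(D_y^\circ)'(M-1)$ tend to zero in $L^2$. The remaining term in the derivative is at most
$$3|D^\circ_y(t)|\frac{v'(t)}{1+v(t)^2}\le\frac{3\pi}2|D_y^\circ(t)\coth\pi t| .$$
The left-hand side tends to zero for $t\ne0$. The right-hand side is square integrable because $D_y^\circ(0)=0$. This proves the claim, and (10) gives $\|\delta-\delta^\circ\|_1\to0$.

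*Step 3: conclusion.* For large $n$, apply Lemma 3 with $Z=1+\varepsilon$. By Lemma 2, (10) and (11),
$$\eta=O\big((1+V)^{1/4}e^{-r/400}\big),$$
so $n\eta\to0$. Since $\|\beta\|\to\infty$, (8) gives
$$\mathbb E_Q[k\varphi(\ell(S))]=\frac2Z\int\delta\,\varphi(\ell)\frac{\rho}{\rho(0)}\longrightarrow\frac2Z\int\delta^\circ\varphi(\ell).$$
Thus $\liminf\mathcal R_n(\varphi)\ge(\Delta(\varphi)-\varepsilon)/(1+\varepsilon)$. Let $\varepsilon\to0$. ∎

### A.5 Proofs of Theorem 2 and Corollary 1

In this subsection, constants depend only on $\gamma$.

**Upper bound.** In (5), we now have $g(s)=\ell(s+\gamma)-\ell(s)$. By (2), inequality (6) applies to $g$ with $\kappa(t)=\sinh(\gamma/2)e^{i\gamma t}\operatorname{sech}(\pi t)$. Since $e^{-\pi|t|}\le\operatorname{sech}(\pi t)\le2e^{-\pi|t|}$,
$$\int e^{-\lambda\operatorname{sech}\pi t}\operatorname{sech}(\pi t)\,dt\le\frac4{\pi\lambda}.$$
Lemma 1 then gives $\mathcal R_n\le C(1/\lambda+n^{-1/32})$. Either $\lambda=\Lambda(L/16)/2$, or $\lambda=L\sinh(L/32)/32\ge cn^{1/32}$. Together with $\mathcal R_n\le1$, this proves the upper bound.

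**Lower bound.** Take $s_*=-\gamma$ and $r=\max\{C_0L,V^{1/3}\}$, where $C_0\ge2$ is a large absolute constant. We may assume $T(C_0L)<\infty$, since otherwise there is nothing to prove.

By (1), $\Lambda(r)\ge\pi r^{3/2}/\sqrt V\ge\pi$. If $r=V^{1/3}$, then $1\le r\le V$ and $\Lambda(r)=r\sinh(\pi/r)\le\sinh\pi$. Writing $\Lambda=\Lambda(r)$, we get
$$1\le\Lambda\le\sinh\pi+\Lambda(C_0L),\qquad V\le r^3.\tag{12}$$

Define
$$F(w)=\frac{M(w)}{1+w},\qquad D(z)=e^{-i\gamma z}F(w(z)).$$
The function $D$ decays exponentially on $\Sigma$, satisfies $D(-t)=\overline{D(t)}$, and has $D_y(0)=0$. Let $\delta$ be given by (9), so that $\int\delta=0$.

*Step 1: the populations are indistinguishable.* By Lemma 4,
$$|F(\pm iv)|^2\le\frac{v^4}{(1+v^2)^3},\qquad|F'(\pm iv)|\le\frac4{1+v^2}.$$
As $\Lambda\ge1$, we have $\pi|v|\le v'\le\pi\sqrt{1+v^2}$. Changing variables from $t$ to $v$ gives
$$\int\frac{v^4\,dt}{(1+v^2)^3}\le\frac1\pi\int\frac{|v|^3\,dv}{(1+v^2)^3},\qquad\int\frac{v'^2\,dt}{(1+v^2)^2}\le\pi\int\frac{dv}{(1+v^2)^{3/2}}.$$
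Both bounds are finite absolute constants. With (11), we obtain a constant $K=K(\gamma)$ such that
$$\|D_y\|_*\le K,\qquad\int|D_y|^2e^{-N/100}\le K^2e^{-r/100}.$$
By (10), we may take $Z=2K$ in Lemma 3. Lemma 2 and (12) give, for $C_0$ large enough,
$$\eta\le C(1+r^3)^{1/4}e^{-r/400}\le\frac1{2n}.$$

*Step 2: their treated risks differ.* Under $Q$ we have $S+\gamma=W$. By (2) and (9),
$$\mathbb E_Q\big[\delta(S)\{\ell(S+\gamma)-\ell(S)\}\big]=\frac{\sinh(\gamma/2)}{2\pi}\iint F(w(t))\operatorname{sech}(\pi u)\,\chi_\beta(u-t)\,du\,dt .$$
The integrand is nonnegative. Restrict it to $|u-t|\le1/\|\beta\|\le1$, where $\operatorname{sech}\pi u\ge e^{-\pi}\operatorname{sech}\pi t$. By (7), the absolute value of this expectation is at least
$$\frac{|\sinh(\gamma/2)|\,e^{-\pi}}{4\|\beta\|}\int F(w(t))\operatorname{sech}(\pi t)\,dt .$$

Since $w(0)\le1$ and $(\log w)'\le\pi$, the set $\{t\ge0:1\le w(t)\le2\}$ has length at least $(\log2)/\pi$. On this set, $F(w(t))\ge1/(8e)$ and $\operatorname{sech}\pi t\ge1/(2\Lambda)$. Using $\rho(0)\le5/\|\beta\|$ and $|\mathbb E_Q[k\ell(S)]|\le\eta$, we obtain
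$$|\mathbb E_Q[k\,\ell(S+\gamma)]|\ge c/\Lambda-\eta .$$
Lemma 3 yields
$$4\mathcal R_n\ge c/\Lambda-1/n.\tag{13}$$

*Step 3: removing the last term.* The treated risk is $1/2$ at $x_*$. It is at least $\ell(1/2)\ge0.62$ at $x'=x_*+\operatorname{sign}(\beta)/2$. Compare the point mass at $x_*$ with the distribution that moves mass $1/(2n)$ from $x_*$ to $x'$. The samples are at total variation distance at most $1/2$, so $\mathcal R_n\ge0.12/(8n)\ge1/(70n)$.

With (13), this gives $74\,\mathcal R_n\ge c/\Lambda$. The lower bound follows from (12). ∎

**Corollary 1.** For $r\le V$, (1) gives $\Lambda(r)\asymp r^{3/2}/\sqrt V$. If $L\le cV$ with $c$ small, this applies to both bounds of Theorem 2. The extra term is absorbed, since $n^{-1/32}\le\min\{1,C/L\}$ and $1/L\le\sqrt V/L^{3/2}$. This proves the first part.

If all $|\beta_j|$ are equal, then $T(r)=\sqrt{r/V}$ for every $r\le(1-q)d$. For fixed $V$, we get $\log(1+\Lambda(r))\sim\pi\sqrt{r/V}$ as $r\to\infty$ in this range. The term $n^{-1/32}$ is then negligible, which proves the second part. ∎

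### A.6 Proof of Theorem 3

The estimand is $\mathbb E_P[g(S)]$, with $g(s)=\ell(s+\gamma)-\ell(s)$. This is a Schwartz function, and its oscillation is $2\Delta$, where $\Delta=\frac12\tanh(|\gamma|/4)$.

**Part 1.** Write $g(s)=\int\kappa(t)e^{its}dt$ with $\kappa$ integrable, and let $T=\sqrt{L/(16V)}\to\infty$. Let $\bar U(t)$ be the sample mean of $U(t)$, which does not involve $Y$. By (4), the estimator $\operatorname{Re}\int_{-T}^T\kappa\bar U$ has error at most
$$\|\kappa\|_1n^{-1/4}+\int_{|t|>T}|\kappa|\longrightarrow0 .$$

**Part 2.** A constant estimator has error at most $\Delta$. For the lower bound, take $s_*=0$. Consider the real Schwartz functions $\delta$ with $\hat\delta\in C_c^\infty(\mathbb R\setminus\{0\})$, and let $\Delta'$ be the supremum of $\int\delta g$ over those with $\|\delta\|_1\le1$.

By the Hahn–Banach theorem, there is a $G$ with $\|G\|_\infty\le\Delta'$ such that $g-G$ annihilates all these functions. Its distributional Fourier transform is supported at the origin. Thus $g-G$ is a bounded polynomial, hence a constant, and $\Delta'\ge\Delta$.

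Fix such a $\delta$ with $\|\delta\|_1\le1$ and $\int\delta g\ge\Delta-\varepsilon$. Choose $t_0\in(0,1]$ such that $\hat\delta$ vanishes on $[-t_0,t_0]$. On the support of $\hat\delta$ we have $N\ge Vt_0^2$. Apply Lemma 3 without outcomes and with $Z=1$. By Lemma 2,
$$n\eta=O\big(n(1+V)^{1/4}e^{-Vt_0^2/400}\big)\to0 .$$
By (8), $\mathbb E_Q[kg(S)]\to2\int\delta g$. Hence $\liminf\mathcal R_n^X\ge\Delta-\varepsilon$ for every $\varepsilon>0$. ∎
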